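\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nm}[2]{\|#1\|_{#2}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dS}{\,\mathrm{d}S}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Inverse Trace Inequalities for Shallow Networks]{Inverse Trace Inequalities for Shallow Neural Networks with Unbounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error analysis of the Deep Nitsche Method assumes an inverse trace inequality for the trial functions. We show that for shallow networks this inequality is a consequence of transversality, and needs no bound on the weights and no separation of the neurons. For a network of width $n$ with an arbitrary activation function, it holds with constant $O(n)$ on any part of the boundary of a convex domain that the level hyperplanes of the neurons cross uniformly transversally. The order $n$ is attained by $\tanh$ networks. For ReLU$^k$ networks whose hyperplanes do not graze the domain, it holds on the whole boundary with constant $O(\sqrt{n\log n})$, which is optimal on polytopes up to the logarithm. As an application, we prove that $n^2$ is the exact order of the penalty required by $\tanh$ networks with transversal directions on polytopes.
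\end{abstract}

\subjclass{65N30, 65N12, 41A17, 41A30}
\keywords{Deep Nitsche Method, inverse trace inequality, ridge functions, penalty parameter}
\maketitle

\section{Introduction}
Variational solvers based on neural networks, such as the Deep Ritz Method~\cite{EYu}, usually impose Dirichlet data weakly. A plain boundary penalty is stable on every trial set but changes the solution; see~\cite{MZ} for its analysis. Nitsche's formulation~\cite{Nitsche} is consistent, and {\sc Liao and Ming}~\cite{LM} built the Deep Nitsche Method on it. Since Nitsche's energy is indefinite, their error estimate assumes the \emph{inverse trace inequality}
\begin{equation}\label{eq:inv}
\nm{\na v}{L^2(\Gamma)}\le\gamma\nm{\na v}{L^2(\Om)}\qquad\text{for all trial functions }v,
\end{equation}
and a penalty of order $\gamma^2$. They state it with $\Gamma=\pa\Om$ and use it on the Dirichlet boundary. For polynomials the inequality is well understood~\cite{WH}. For networks they leave it open, and suggest deducing it from a Bernstein inequality $\nm{\na^2v}{L^2(\Om)}\le C_n\nm{\na v}{L^2(\Om)}$.

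Bernstein inequalities are known for sums of Gaussians of fixed width on the line~\cite{Mhaskar,Erdelyi06}. For ReLU$^k$ networks they are known with constants that depend on the separation of the parameters~\cite{MSZ}. Some such restriction is unavoidable, because one steep $\tanh$ neuron, or a few close ReLU neurons~\cite[Proposition 1]{HSX}, can concentrate the gradient in an arbitrarily thin slab. However, a slab that crosses the boundary transversally has boundary area comparable to its volume, so it does not violate~\eqref{eq:inv}. This leads to our question. \emph{Does transversality alone imply the inverse trace inequality, with a constant that is independent of the weights?} The difficulty is that $n$ neurons may nearly cancel in $\Om$ and add up on $\Gamma$.

In this work we answer the question affirmatively on convex domains, and find the exact order of the constant. If the level hyperplanes of the neurons through the points of $\Gamma$ reach a fixed depth in $\Om$, then $\gamma^2\le Cn(n+d)$ for every activation function, where $d$ is the dimension and $C$ is an explicit geometric constant. For $\tanh$ we prove the matching bound $\gamma\ge cn$, and a single tangential direction gives $\gamma=\infty$. For ReLU$^k$ networks only the hyperplanes where the neurons switch on matter, and we obtain~\eqref{eq:inv} on all of $\pa\Om$ with $\gamma^2\le Cn\log(2n)$. No Bernstein inequality holds on these trial sets.

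The closest earlier result we know is the estimate $|f(0)|\le2n\nm{f}{L^2(0,1)}$ of {\sc K\'os}~\cite{Kos} for sums of $n$ exponentials with imaginary exponents; see also {\sc Erd\'elyi}~\cite{Erdelyi17}. By Plancherel's theorem it gives the analogue of our inequality for square integrable ridge functions on an infinite planar strip, but this argument does not apply to bounded or curved domains. Stable splittings of sums of ridge functions with fixed directions were studied by {\sc Boman}~\cite{Boman}. Their constants cannot be uniform when directions coalesce, and we do not split the sum. We use the classical fact that mixed differences annihilate it~\cite{Pinkus}, together with a telescoping energy identity. The identity is modeled on the M\"untz--Legendre (Takenaka--Malmquist) expansion~\cite[\S3.4]{BE}, and our remainder estimate plays the role of the infinite-finite range inequality in~\cite{Erdelyi17}.

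We prove the general inequality in \S\ref{sec:ridge} and treat ReLU$^k$ networks in \S\ref{sec:relu}. The error estimate for the Deep Nitsche Method is derived in \S\ref{sec:dnm}. In \S\ref{sec:ex} we give the lower bounds and discuss the high-dimensional hypercube. The last section lists what remains open.

\section{Inverse Trace Inequality for Ridge Functions}\label{sec:ridge}
Throughout, $\Om\subset\R^d$ is bounded, open and convex, $d\ge2$, and $0\in\Om$. We write $\bn$ for the outer unit normal and $r_0=\operatorname{dist}(0,\pa\Om)$, so that $x\cdot\bn\ge r_0$ a.e.\ on $\pa\Om$. Let $\alpha\ge1$ satisfy $-\Om\subset\alpha\Om$. For a symmetric domain we take $\alpha=1$.

For $w\ne0$ and $x\in\pa\Om$, the \emph{depth} of the level hyperplane through $x$ is
\[
\delta_w(x):=\max\{\eta\in[0,1]\mid (x+w^\perp)\cap(1-\eta)\ov\Om\ne\emptyset\}.
\]
It is independent of the length of $w$, and it vanishes exactly when the hyperplane supports $\Om$. If $\Om$ is symmetric, then $\delta_w(x)=1-|w\cdot x|/\max_{y\in\ov\Om}w\cdot y$.

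All our upper bounds rest on the following lemma, in which $\Delta_hF=F-F(\cdot+h)$.

\begin{lemma}\label{lem:core}
Let $U\subset\R^d$ be bounded, open and convex, let $e_1,\dots,e_N$ be nonzero vectors, and let $G\subset\pa U$ be a Borel set with $G+e_j\subset\ov U$ for all $j$. Let $F$ be a locally bounded Borel function on $\R^d$ such that
\begin{equation}\label{eq:ann}
\Delta_{t_1e_1}\cdots\Delta_{t_Ne_N}F\equiv0\qquad\text{for all }t_1,\dots,t_N\ge0.
\end{equation}
Let $a\ge8N$, and let $\phi>0$ be a Lipschitz function with $\phi(x+te_j)\ge e^{-at/2}\phi(x)$ for all $x$, all $j$ and all $t\ge0$. Then, with $\kappa:=\min_j(-e_j\cdot\bn)$,
\begin{equation}\label{eq:core}
\int_G\kappa\phi F^2\dS\le3Na\int_U\phi F^2\dx.
\end{equation}
\end{lemma}

The vectors $e_j$ may be repeated or arbitrarily close to each other.

\begin{proof}
Note that $\kappa\ge0$ on $G$ by convexity. Denote the integrals on the left and on the right of~\eqref{eq:core} by $X$ and $Y$. Both are finite. For a bounded Borel function $f$ on $\ov U$, extended by zero, define
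\[
M_jf(x):=\int_0^\infty ae^{-at}f(x+te_j)\,\mathrm{d}t,\qquad x\in\ov U.
\]
Consider a maximal chord $\{x+se_j\mid0\le s\le L\}$ of $\ov U$ starting at a point $x\in\pa U$ with $e_j\cdot\bn<0$. The function $y(s)=M_jf(x+se_j)$ is Lipschitz, $y(L)=0$, and $f=y-y'/a$ a.e. Integration by parts gives
\begin{align*}
\int_0^L\phi\,\bigl(f^2-(f-y)^2\bigr)\ds&=\int_0^L(\phi+\phi'/a)\,y^2\ds+\phi(0)y(0)^2/a,\\
\int_0^L\phi f\ds&=\int_0^L(\phi+\phi'/a)\,y\ds+\phi(0)y(0)/a.
\end{align*}
We have $\phi+\phi'/a\ge\phi/2$, and the volume element of $U$ is $(-e_j\cdot\bn)\dS\ds$. Integrating over the chords, we obtain
\begin{equation}\label{eq:L2}
\int_G\kappa\phi\,(M_jf)^2\dS\le a\int_U\phi\,\bigl(f^2-(f-M_jf)^2\bigr)\dx,
\end{equation}
and, if $f\ge0$,
\begin{equation}\label{eq:L1}
\frac12\int_U\phi\,M_jf\dx+\frac1a\int_G\kappa\phi\,M_jf\dS\le\int_U\phi f\dx.
\end{equation}

Put $F_0=F|_{\ov U}$ and $F_j=F_{j-1}-M_jF_{j-1}$. Then $F-F_N=\sum_jM_jF_{j-1}$ on $\ov U$. We use the Cauchy--Schwarz inequality and apply~\eqref{eq:L2} to each term. The right-hand sides telescope, and hence
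\begin{equation}\label{eq:tele}
\int_G\kappa\phi\,(F-F_N)^2\dS\le NaY.
\end{equation}

It remains to estimate $F_N=\sum_J(-1)^{|J|}M_JF_0$, where $J$ runs over the subsets of $\{1,\dots,N\}$ and $M_J$ is the ordered product of the $M_j$ with $j\in J$. Let $t_1,\dots,t_N$ be independent random variables with density $ae^{-at}$ on $(0,\infty)$, and let $T=\sum_jt_j$. Then
\[
M_Jf(x)=\mathbb{E}\Bigl[\chi_J\,f\Bigl(x+\sum_{j\in J}t_je_j\Bigr)\Bigr],
\]
where $\chi_J$ indicates that the successive steps $t_je_j$, $j\in J$, starting from $x$ never leave $\ov U$. If $x\in G$ and $T\le1$, then all these steps stay in the convex hull of $x,x+e_1,\dots,x+e_N$. In this event every $\chi_J$ equals $1$, and the alternating sum vanishes by~\eqref{eq:ann}. The Cauchy--Schwarz inequality therefore yields
\[
F_N(x)^2\le2^N\,\mathbb{P}(T>1)\sum_JM_J(F_0^2)(x),\qquad x\in G.
\]
Moreover, $\mathbb{P}(T>1)\le e^{-a/2}\,\mathbb{E}e^{aT/2}\le2^Ne^{-4N}$. For $J\ne\emptyset$, repeated use of~\eqref{eq:L1} gives $\int_G\kappa\phi M_J(F_0^2)\dS\le2^{|J|-1}aY$. Consequently,
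\[
\int_G\kappa\phi F_N^2\dS\le(4e^{-4})^NX+\frac12(12e^{-4})^NaY\le\frac{X}{12}+\frac{aY}{8}.
\]
Together with~\eqref{eq:tele}, this gives $X\le2NaY+X/6+aY/4$, and~\eqref{eq:core} follows.
\end{proof}

We now state the main result.

\begin{theorem}\label{thm:ridge}
Let $F(x)=\sum_{j=1}^ng_j(w_j\cdot x)$, where $w_j\ne0$ and the $g_j$ are locally bounded Borel functions. Put $\delta=\min_j\delta_{w_j}$ and $\Gamma_\eta=\{x\in\pa\Om\mid\delta(x)\ge\eta\}$. Then for $0<\eta\le1$,
\begin{equation}\label{eq:ridge}
\int_{\Gamma_\eta}F^2\,(x\cdot\bn)\dS\le\frac{96n}{\eta}\Bigl(n+\frac{4\alpha d}{\eta}\Bigr)\int_\Om F^2\dx.
\end{equation}
On the whole boundary,
\begin{equation}\label{eq:weighted}
\int_{\pa\Om}\delta^3F^2\,(x\cdot\bn)\dS\le144\,n(n+8\alpha d)\int_\Om F^2\dx.
\end{equation}
\end{theorem}

The example $F=1$ on the ball shows that the linear growth in $d$ cannot be avoided. The same proof applies to $F=\sum_jg_j(W_jx)$ with matrices $W_j$ of rank less than $d$, if $w_j^\perp$ is replaced by $\ker W_j$ in the definition of the depth. The $g_j$ may then be networks with any number of layers.

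\begin{proof}
Let $\|\cdot\|$ be the norm with unit ball $\ov\Om\cap(-\ov\Om)$. The diameter of $\ov\Om$ in this norm is at most $1+\alpha\le2\alpha$. Put $\mu=8d/\eta$ and $\phi_z(x)=c_\mu e^{-\mu\|x-z\|}$, normalized by $\int_{\R^d}\phi_z(x)\,\mathrm{d}z=1$. Under this density $\|x-z\|$ has mean $d/\mu=\eta/8$, so Markov's inequality gives
\begin{equation}\label{eq:mass}
\int_{\|x-z\|\le\eta/4}\phi_z(x)\,\mathrm{d}z\ge\frac12.
\end{equation}

Fix $z$ such that $G_z:=\{x\in\Gamma_\eta\mid\|x-z\|\le\eta/4\}$ contains a point $x_0$. Choose $y_j\in(x_0+w_j^\perp)\cap(1-\eta)\ov\Om$ and set $e_j=y_j-x_0$. The $j$-th term of $F$ is constant along $e_j$, and differences commute, so~\eqref{eq:ann} holds with $N=n$. For $x\in G_z$,
\[
x+e_j=y_j+(x-x_0)\in(1-\eta/2)\ov\Om,
\]
which also implies $-e_j\cdot\bn(x)\ge(\eta/2)\,x\cdot\bn(x)$. Since $\|e_j\|\le2\alpha$, Lemma~\ref{lem:core} applies with $U=\Om$ and $a=8n+4\alpha\mu$. It gives
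\[
\frac\eta2\int_{G_z}\phi_zF^2\,(x\cdot\bn)\dS\le3na\int_\Om\phi_zF^2\dx.
\]
This inequality no longer involves the $e_j$, and it is trivial if $G_z$ is empty. Integrating it in $z$ and using~\eqref{eq:mass}, we obtain~\eqref{eq:ridge}. Multiplying~\eqref{eq:ridge} by $3\eta^2$ and integrating over $0<\eta<1$, we obtain~\eqref{eq:weighted}.
\end{proof}

Let $\mc W\subset\R^d\setminus\{0\}$ be a nonempty cone, that is, a set invariant under positive scalings, and put $\delta_{\mc W}=\inf_{w\in\mc W}\delta_w$. For an activation function $\sigma\in C^1(\R)$, define
\[
\mc H_n(\mc W):=\Bigl\{a_0+\sum_{j=1}^na_j\sigma(w_j\cdot x+b_j)\Bigm|a_j,b_j\in\R,\ w_j\in\mc W\Bigr\}.
\]
Every partial derivative of such a network is a sum of $n$ ridge functions. Hence, if $\delta_{\mc W}\ge\eta>0$ on $\Gamma$, then~\eqref{eq:inv} holds on $\mc H_n(\mc W)$ with
\begin{equation}\label{eq:gamma}
\gamma^2=\frac{96n}{\eta r_0}\Bigl(n+\frac{4\alpha d}{\eta}\Bigr).
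\end{equation}

\section{ReLU$^k$ Networks}\label{sec:relu}
Every direction has depth zero at some boundary point, so~\eqref{eq:gamma} never covers $\Gamma=\pa\Om$. A ReLU$^k$ neuron, however, is a polynomial near such a point unless its own hyperplane grazes $\Om$. For an integer $k\ge1$ and $0<\eta<1$, let $\mc R_n^k(\eta)$ consist of the functions
\[
v=p+\sum_{j=1}^na_j(w_j\cdot x+b_j)_+^k,
\]
where $p$ is a polynomial of degree at most $k$, $w_j\neq0$, and each hyperplane $H_j=\{w_j\cdot x+b_j=0\}$ meets $(1-\eta)\ov\Om$. In this section, $c$ and $C$ denote positive constants that depend only on $\Om$, $k$ and $\eta$.

\begin{theorem}\label{thm:relu}
Every $v\in\mc R_n^k(\eta)$ satisfies
\[
\nm{\na v}{L^2(\pa\Om)}\le C\sqrt{n\log(2n)}\,\nm{\na v}{L^2(\Om)}.
\]
\end{theorem}

The gain over Theorem~\ref{thm:ridge} comes from a bound for $\na v$ outside $\Om$ that is polynomial in $n$. It allows us to use Lemma~\ref{lem:core} with vectors of length about $n/\log n$.

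Put $m=k-1$. Each partial derivative of $v$ has the form
\[
F=q+\sum_jc_j(\ell_j)_+^m,
\]
where $q$ is a polynomial of degree at most $m$, $\ell_j$ is affine with unit gradient and zero set $H_j$, and $t_+^0=\one_{t>0}$. Since $t_+^m+(-1)^m(-t)_+^m=t^m$ for $t\ne0$, we may change the sign of any $\ell_j$ and may assume that the $H_j$ are distinct. This alters $F$ only on the hyperplanes, which are null sets both in $\Om$ and on $\pa\Om$. With $r=\eta r_0$, each $H_j$ contains a point $y_j$ such that $B(y_j,r)\subset\Om$. We set $\rho=r/8$.

Join the indices $i$ and $j$ if $\min_\pm\sup_\Om|\ell_i\pm\ell_j|<\rho/n$, and call the connected components of this graph \emph{clusters}. Choosing the signs along a spanning tree of each cluster, we arrange that
\begin{equation}\label{eq:cluster}
\sup_\Om|\ell_i-\ell_j|\le\rho\qquad\text{for $i,j$ in the same cluster}.
\end{equation}
We call a function $f$ \emph{tame} if $\nm{f}{L^2(B(0,R))}\le C(nR)^C\nm{F}{L^2(\Om)}$ for all $R\ge1$. A sum of $O(n)$ tame functions is tame. We shall also use that polynomials $Q$ of bounded degree satisfy
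\begin{equation}\label{eq:poly}
\nm{Q}{L^2(B(z,R))}\le C(R/s)^C\nm{Q}{L^2(B(z,s))},\qquad0<s\le R,
\end{equation}
by scaling and equivalence of norms.

\begin{lemma}\label{lem:tame}
For every cluster $J$, the function $F_J:=\sum_{j\in J}c_j(\ell_j)_+^m$ is tame.
\end{lemma}

\begin{proof}
Fix $j_0\in J$, and use orthonormal coordinates $(x',t)$ with origin $y_{j_0}$ and $t=\ell_{j_0}$. The cylinder $\{|x'|<r/2,\ |t|<r/2\}$ lies in $\Om$. For $j\in J$, the bound~\eqref{eq:cluster} gives $|\na(\ell_j-t)|\le1/8$. It follows that $\{\ell_j>0\}=\{t>\tau(x')\}$ for an affine function $\tau$ with $|\na\tau|\le1$, and that $|\tau|\le r/4$ for $|x'|<r/2$.

Consider all the $H_j$ together with the two lids $t=\pm r/2$. Project to $\R^{d-1}$ the vertical ones and the pairwise intersections of the others. This produces at most $(n+2)^2$ hyperplanes of $\R^{d-1}$. By a volume count, some ball $B'=B(x_0',\zeta)\subset\{|x'|<r/2\}$ with $\zeta=cn^{-2}$ misses them all. Over $B'$ the nonvertical hyperplanes are disjoint graphs. List those between the lids as
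\[
-r/2=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=r/2\qquad\text{on }B'.
\]
The list includes every hyperplane of $J$. On the cell $Z_i=\{x'\in B',\ \tau_i<t<\tau_{i+1}\}$, the function $F$ equals a polynomial $P_i$ of degree at most $m$.

Let $\chi_i=1$ if the graph of $\tau_i$ is some $H_j$ with $j\in J$, and let $\chi_i=0$ otherwise. In the first case $P_i-P_{i-1}=c_j\ell_j^m$. As $\chi_0=\chi_{K+1}=0$, summation by parts gives, on all of $\R^d$,
\begin{equation}\label{eq:abel}
F_J=\sum_{i=0}^KP_i\,\bigl(\chi_i\one_{t>\tau_i}-\chi_{i+1}\one_{t>\tau_{i+1}}\bigr).
\end{equation}
We show that each term is tame. Put $h=\tau_{i+1}-\tau_i$ and $h_0=h(x_0')$. Since $h$ is affine and positive on $B'$, we have $|\na h|\le h_0/\zeta$. Hence $h\ge h_0/2$ on $B''=B(x_0',\zeta/2)$, and $|h|\le Cn^2Rh_0$ on $B(x_0',R)$ for $R\ge1$.

Suppose that $\chi_i=\chi_{i+1}=1$. The $i$-th term is then bounded by $|P_i|$ and supported in the double wedge $\{t=\tau_i+\theta h,\ 0\le\theta\le1\}$. For each $\theta$, the function $Q_\theta(x')=P_i(x',\tau_i+\theta h)$ is a polynomial of degree at most $m$. By~\eqref{eq:poly}, the integral of $P_i^2$ over the part of the wedge above $B(x_0',R)$ is
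\begin{align*}
\int_0^1\!\!\int_{B(x_0',R)}|h|\,Q_\theta^2\,\mathrm{d}x'\mathrm{d}\theta
&\le C(nR)^C\int_0^1\!\!\int_{B''}h\,Q_\theta^2\,\mathrm{d}x'\mathrm{d}\theta\\
&\le C(nR)^C\int_{Z_i}F^2\dx.
\end{align*}

Suppose next that exactly one of $\chi_i,\chi_{i+1}$ equals $1$. Let $\tau$ be the graph that belongs to $J$, and let $\wt\tau$ be the other one. We claim that $h_0\ge cn^{-3}$. This is clear if $\wt\tau$ is a lid. Otherwise $\wt\tau$ belongs to another cluster. The function $(1+|z|^2)^{-1/2}$ is $1$-Lipschitz and $|t-\tau|\le C$ on $\Om$, so
\[
\frac\rho n\le\sup_\Om\left|\frac{t-\tau}{\sqrt{1+|\na\tau|^2}}-\frac{t-\wt\tau}{\sqrt{1+|\na\wt\tau|^2}}\right|
\le\sup_\Om|h|+C|\na h|\le Cn^2h_0,
\]
which proves the claim. Above $B''$, the cell $Z_i$ contains a layer of height $h_0/2$ along the graph of $\tau$. Since $|\na\tau|\le1$, it contains a ball of radius $cn^{-3}$. Thus $P_i$ is tame by~\eqref{eq:poly}. The remaining terms of~\eqref{eq:abel} vanish.
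\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Fix $x_0\in\pa\Om$, and put $B=B(x_0,\rho)$ and $G=\pa\Om\cap B(x_0,\rho/2)$. Since $C$ such sets cover $\pa\Om$, it suffices to estimate $F$ on $G$.

Call a cluster \emph{near} if one of its hyperplanes meets $B$. For any other cluster, $F_J$ agrees on $B$ with a polynomial, which is tame by Lemma~\ref{lem:tame} and~\eqref{eq:poly}. The polynomial $q=F-\sum_JF_J$ is tame for the same reason, now using a ball in $\Om$. Hence $F$ agrees on $B$ with a tame function
\[
\wt F=\wt q+\sum_{J\text{ near}}F_J,\qquad\deg\wt q\le m.
\]

For $j$ in a near cluster, let $x_j$ be the projection of $x_0$ onto $H_j$, and set $e_j=y_j-x_j$. By~\eqref{eq:cluster}, $|x_j-x_0|\le2\rho$. Complete this list by copies of $-x_0$ to a list of $N=n+m+1$ vectors. Each near neuron is constant along its vector, and $m+1$ differences annihilate $\wt q$. Thus $\wt F$ satisfies~\eqref{eq:ann}. For every vector of the list and every $x\in B$ we have $B(x+e_j,5\rho)\subset\Om$. It follows that $|e_j|\le D:=\operatorname{diam}\Om$ and
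\[
-e_j\cdot\bn\ge5\rho\quad\text{on }G,\qquad-e_j\cdot\bn_0\ge5\rho,
\]
where $\bn_0$ is the outer unit normal of a supporting hyperplane at $x_0$.

Let $\mu=C_1\log(2n)$, with $C_1$ to be chosen, and let $\Theta=4N/(\mu D)$. The set
\[
U:=(\Om\cap B)+\Bigl\{\sum_jt_je_j\Bigm|t_j\ge0,\ \sum_jt_j\le\Theta\Bigr\}
\]
is bounded, open and convex. Moreover, $U\cap B=\Om\cap B$. Indeed, let $x\in\Om\cap B$ and $y=x+\sum_jt_je_j$. If $\sum_jt_j\le1$, then $y\in\Om$ by convexity. Otherwise $(y-x_0)\cdot\bn_0\le-5\rho$, and so $y\notin B$. Hence $G\subset\pa U$, with the same normal, and $G+\Theta e_j\subset\ov U$.

We apply Lemma~\ref{lem:core} to $\wt F$ with the vectors $\Theta e_j$, with $a=8N$, and with $\phi=\exp\bigl(-\mu(|x-x_0|-\rho/2)_+\bigr)$. This weight is admissible because $\mu\Theta D=a/2$. Since $\kappa\ge5\rho\Theta$, we obtain
\[
\int_GF^2\dS\le CN\mu\Bigl(\int_\Om F^2\dx+\int_{\R^d\setminus B}e^{-\mu|x-x_0|/2}\,\wt F^2\dx\Bigr).
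\]
Split the last integral into annuli of width $\rho$. By tameness it is at most
\[
C\sum_{i\ge1}(ni)^C(2n)^{-C_1\rho i/2}\,\nm{F}{L^2(\Om)}^2,
\]
and the sum is bounded independently of $n$ once $C_1$ is large. This completes the proof.
\end{proof}

\section{Deep Nitsche Method}\label{sec:dnm}
Let $\Gamma_D\subset\pa\Om$ be nonempty and relatively open, and let $\Gamma_N=\pa\Om\setminus\Gamma_D$. Suppose that $u\in H^2(\Om)\cap C(\ov\Om)$ solves
\[
-\na\cdot(A\na u)=f\ \text{ in }\Om,\qquad u=g_D\ \text{ on }\Gamma_D,\qquad\pa_\nu u=g_N\ \text{ on }\Gamma_N.
\]
Here $A$ is symmetric and Lipschitz with eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$, and $\pa_\nu u=\bn\cdot A\na u$. We allow the penalty to be a positive function $\beta\in L^1(\Gamma_D)$, and define
\begin{align*}
\wt I[v]&:=\frac12\int_\Om A\na v\cdot\na v\dx-\int_{\Gamma_D}v\,\pa_\nu v\dS+\frac12\int_{\Gamma_D}\beta v^2\dS,\\
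I[v]&:=\wt I[v]-\int_\Om fv\dx-\int_{\Gamma_N}g_Nv\dS-\int_{\Gamma_D}g_D(\beta v-\pa_\nu v)\dS.
\end{align*}
For constant $\beta$, this $I$ is the loss of~\cite{LM}. As observed there, Green's formula gives $I[v]=\wt I[u-v]-\wt I[u]$. We use the norms
\[
\nm{v}{\beta}^2:=\int_\Om A\na v\cdot\na v\dx+\int_{\Gamma_D}\beta v^2\dS,\qquad
\nm{v}{*}^2:=\nm{v}{\beta}^2+\int_{\Gamma_D}\beta^{-1}|\pa_\nu v|^2\dS.
\]

\begin{theorem}\label{thm:nitsche}
Let $\beta\in L^1(\Gamma_D)$ satisfy $\beta\ge4\Lambda^2\omega/\lambda$, where the trial set $\mc H$ and $\omega$ are given by one of the following:
\begin{enumerate}
\item[(a)] $\mc H=\mc H_n(\mc W)$, $\delta_{\mc W}\ge\eta>0$ on $\Gamma_D$, and $\omega=384\,n(n+2\alpha d/\eta)/(\eta r_0)$;
\item[(b)] $\mc H=\mc H_n(\mc W)$ and $\omega(x)=576\,n(n+4\alpha d)/(r_0\delta_{\mc W}(x)^3)$;
\item[(c)] $\mc H=\mc R_n^k(\eta)$ and $\omega=C(\Om,k,\eta)\,n\log(2n)$.
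\end{enumerate}
Then $I$ is bounded below on $\mc H$, and every $u_n\in\mc H$ with $I[u_n]\le\inf_{\mc H}I+\eps$ satisfies
\begin{equation}\label{eq:error}
\nm{u-u_n}{\beta}^2\le28\inf_{v\in\mc H}\nm{u-v}{*}^2+8\eps.
\end{equation}
\end{theorem}

In each case the penalty is fixed before training. The proof is the energy argument of~\cite{LM}, whose hypothesis is now available.

\begin{proof}
A difference $z$ of two trial functions has width $2n$. Theorems~\ref{thm:ridge} and~\ref{thm:relu} give $\int_{\Gamma_D}\omega^{-1}|\na z|^2\dS\le\nm{\na z}{L^2(\Om)}^2$, and hence
\[
\nm{\beta^{-1/2}\pa_\nu z}{L^2(\Gamma_D)}\le\tfrac12\nm{A^{1/2}\na z}{L^2(\Om)}.
\]
Let $u_n,v\in\mc H$ be arbitrary, and put $e=u-u_n$ and $E=\nm{u-v}{*}$. Taking $z=v-u_n$, we find
\[
2\nm{\beta^{-1/2}\pa_\nu e}{L^2(\Gamma_D)}\le\nm{A^{1/2}\na e}{L^2(\Om)}+\sqrt5E.
\]
Therefore
\[
2\wt I[e]\ge\tfrac12\nm{e}{\beta}^2-\sqrt5E\nm{e}{\beta}\ge\tfrac14\nm{e}{\beta}^2-5E^2,
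\]
so $I$ is bounded below. If $I[u_n]\le I[v]+\eps$, then also $2\wt I[e]\le2\wt I[u-v]+2\eps\le2E^2+2\eps$. The two estimates give~\eqref{eq:error}.
\end{proof}

For $\tanh$ networks, restricting the directions does not prevent approximation.

\begin{lemma}\label{lem:closure}
Let $\sigma=\tanh$ and let $\mc W$ be open. The closure of $\mc H_n(\mc W)$ in $C^1(\ov\Om)$ contains all multiples of $e^{\pm w\cdot x}$ with $w\in\mc W$, all functions $P(\theta\cdot x)$ with $\theta\in\R^d$ and $P$ a polynomial of degree less than $n$, and all polynomials of degree $m$ if $\binom{m+d}{d}\le n$.
\end{lemma}

\begin{proof}
As $b\to\infty$, we have $\frac12e^{2b}\bigl(1+\tanh(\pm w\cdot x/2-b)\bigr)\to e^{\pm w\cdot x}$. Since $\tanh$ is odd, the closure contains every linear combination of $n$ exponentials with exponents in $\pm\mc W$. For $w\in\mc W$ and small $\eps$, one such combination is $e^{w\cdot x}P\bigl((e^{\eps\theta\cdot x}-1)/\eps\bigr)$. Let $\eps\to0$, and then let $w\to0$ along a ray. For the last assertion, replace each variable $x_i$ by $(e^{\eps x_i}-1)/\eps$ in the same way.
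\end{proof}

Suppose that $u$ extends to a $C^s$ function on $\R^d$, with an integer $s>d$. By the simultaneous Jackson theorem~\cite{BBL}, there are polynomials $p_m$ of degree at most $m$ with $|u-p_m|+m^{-1}|\na(u-p_m)|\le Cm^{-s}$ on $\ov\Om$. Let $\sigma=\tanh$, let $\mc W$ be open, and take $\beta=4\Lambda^2\omega/\lambda$ in case (a), or in case (b) with $\delta_{\mc W}^{-3}\in L^1(\Gamma_D)$. Then $\nm{\beta}{L^1(\Gamma_D)}\le Cn^2$, and~\eqref{eq:error} with $m\asymp n^{1/d}$ gives
\begin{equation}\label{eq:rate}
\nm{u-u_n}{\beta}\le C\bigl(n^{1-s/d}+\sqrt\eps\bigr).
\end{equation}
We do not claim that this rate is optimal.

\section{Examples and Lower Bounds}\label{sec:ex}
In this section $c$ and $C$ are positive and independent of $n$. A \emph{flat piece} is a nonempty relatively open subset of $\pa\Om$ that lies in a hyperplane.

\subsection{$\tanh$ networks}
Let $\gamma_n$ be the best constant in~\eqref{eq:inv} for $\Gamma=\Gamma_D$ and the trial set $\mc H_n(\mc W)$.

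\begin{theorem}\label{thm:lower}
Let $\sigma=\tanh$ and let $\mc W$ be open.
\begin{enumerate}
\item[(i)] For large $n$ we have $\gamma_n\ge cn$. Hence $\gamma_n\asymp n$ if $\inf_{\Gamma_D}\delta_{\mc W}>0$.
\item[(ii)] If $\delta_w(x_0)=0$ for some $w\in\mc W$ and $x_0\in\Gamma_D$, then $\gamma_1=\infty$.
\item[(iii)] If $\Gamma_D$ contains a flat piece, $n$ is large and $\nm{\beta}{L^1(\Gamma_D)}\le cn^2$, then $I$ is unbounded below on $\mc H_n(\mc W)$.
\end{enumerate}
\end{theorem}

On a polytope $\Gamma_D$ always contains a flat piece, so the order $n^2$ in cases (a) and (b) of Theorem~\ref{thm:nitsche} is then necessary.

\begin{proof}
Take $x_0\in\Gamma_D$ and an affine function $s$ that maps $\ov\Om$ onto $[0,1]$ with $s(x_0)=0$. Let $V(\tau)$ be the volume of the cap $\Om\cap\{s\le\tau\}$. Homotheties centered at $x_0$ show that $V(2\tau)\le2^dV(\tau)$, and that a fixed fraction of the cap lies in a fixed small ball about $x_0$. A ray starting in this part of the cap in the direction $-\na s$ leaves $\Om$ within distance $C\tau$. For small $\tau$ it does so through $\Gamma_D\cap\{s\le\tau\}$. Hence this set has area at least $cV(\tau)/\tau$. Now suppose that
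\[
Q\ge c\ \text{ on }[0,\tau],\qquad|Q(s)|\le C\min\{1,(\tau/s)^d\}\ \text{ on }(0,1].
\]
A dyadic decomposition in $s$ gives
\begin{equation}\label{eq:needle}
\int_\Om Q(s)^2\dx\le CV(\tau)\le C\tau\int_{\Gamma_D}Q(s)^2\dS.
\end{equation}

For (i), take $\tau=(2l+1)^{-2}$ and
\[
Q(s)=\Bigl(\frac{\sin(2l+1)\vartheta}{(2l+1)\sin\vartheta}\Bigr)^{2d},\qquad s=\sin^2\vartheta.
\]
This is a polynomial in $s$ of degree $2dl$ with the required bounds. If $l=\lfloor(n-2)/(2d)\rfloor$, then a primitive of $Q$, composed with $s(x)$, lies in the closure of $\mc H_n(\mc W)$ by Lemma~\ref{lem:closure}. Thus~\eqref{eq:needle} gives $\gamma_n\ge cn$. The upper bound is~\eqref{eq:gamma}. For (ii), choose $s$ with $\na s$ parallel to $w$, take $Q(s)=e^{-s/\tau}$, and let $\tau\to0$.

For (iii), let the affine function $t$ map $\ov\Om$ onto $[-1,1]$ with $t=1$ on the flat piece. Let $m$ be the largest even integer below $n$, let $L_m$ be the Legendre polynomial, and put $K=m(m+1)/2$. Recall that on $[-1,1]$,
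\[
|L_m|\le1=L_m(\pm1),\qquad|L_m'|\le K=\pm L_m'(\pm1),\qquad\int_{-1}^1(L_m')^2=2K,
\]
and that $L_m'(t)/K\to0$ for $|t|<1$. Consider $v=1+\eps L_m(t)$ with $0<\eps<1$. At almost every boundary point with $t=\pm1$ we have $\bn=\pm\na t/|\na t|$, and therefore $v\,\pa_\nu v\ge\eps K\lambda|\na t|$. By dominated convergence, the rest of $\Gamma_D$ contributes $\eps\,o(K)$ to $\int_{\Gamma_D}v\,\pa_\nu v\dS$. For large $n$ we obtain
\[
\wt I[v]\le C\eps^2K-c\eps K+2\nm{\beta}{L^1(\Gamma_D)}.
\]
With a fixed small $\eps$, this is negative when $\nm{\beta}{L^1(\Gamma_D)}/n^2$ is small enough. By Lemma~\ref{lem:closure}, some network $z\in\mc H_n(\mc W)$ then has $\wt I[z]<0$, and $I[\xi z]=\xi^2\wt I[z]+O(\xi)\to-\infty$ as $\xi\to\infty$.
\end{proof}

\subsection{ReLU$^k$ networks}
Grazing hyperplanes must be excluded in Theorem~\ref{thm:relu}. Indeed, let $v=(w\cdot x-b)_+^k$ with $b=(1-\eta)\max_{y\in\ov\Om}w\cdot y$. Then $|\na v|$ vanishes in $(1-\eta)\Om$ and is nondecreasing along rays from the origin. Polar coordinates give
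\[
\int_\Om|\na v|^2\dx\le\eta\int_{\pa\Om}|\na v|^2(x\cdot\bn)\dS,
\]
so the constant blows up as $\eta\to0$, already for $n=1$.

Next we show that the factor $\sqrt n$ is necessary if $\pa\Om$ has a flat piece. Let $x_0$ be a point of the piece, let $\bn_0$ be its normal, and let $\theta\perp\bn_0$ be a unit vector. Put $\ell_s(x)=(\theta+s\bn_0)\cdot(x-x_0)$. There is $s_*$ with $\ell_{s_*}(0)=0$. Choose $N=\lfloor n/(k+2)\rfloor$ distinct numbers $s_j$ close to $s_*$. Let $\psi$ be a B-spline of degree $k$, which is a compactly supported combination of $k+2$ truncated powers. For small $\eps$,
\[
v=\sum_{j=1}^N\psi(\ell_{s_j}/\eps)\in\mc R_n^k(\eta).
\]
The terms are supported in slabs whose pairwise intersections in $\Om$ have volume $O(\eps^2)$. Hence $\nm{\na v}{L^2(\Om)}^2\le CN/\eps+O(1)$ as $\eps\to0$. On the flat piece all the terms coincide, so $\nm{\theta\cdot\na v}{L^2(\pa\Om)}^2\ge cN^2/\eps$. Thus $\gamma\ge c\sqrt n$ for $n\ge k+2$.

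\subsection{The high-dimensional hypercube}
The high-dimensional tests in~\cite{LM} are pure Dirichlet problems on a hypercube. Let $\Om=(-1,1)^d$ and $\Gamma_D=\pa\Om$, let $A$ be the identity, and let $\sigma=\tanh$. No constant penalty works on $\mc H_n(\mc W)$, whatever the open cone $\mc W$. Indeed, for $v=e^{w\cdot x}$, Green's formula and the multiplicative trace inequality give
\[
2\wt I[v]\le\bigl(-3|w|^2+C\beta(1+|w|)\bigr)\nm{v}{L^2(\Om)}^2,
\]
which is negative for large $|w|$.

A variable penalty does work. Let $d\ge6$ and
\[
\mc W=\{w\in\R^d\mid|w|_1>5|w|_\infty\}.
\]
This excludes only those weight vectors in which one coordinate carries at least a fifth of the $\ell^1$ norm. For $w\in\mc W$,
\[
\delta_w(x)\ge\sum_{i=1}^d\frac{|w_i|}{|w|_1}(1-|x_i|),
\]
and the right-hand side is at least the mean of the five smallest numbers $1-|x_i|$. On a face one of them is zero. Hence
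\[
\delta_{\mc W}(x)^{-3}\le125\sum_J\Bigl(\sum_{i\in J}(1-|x_i|)\Bigr)^{-3},
\]
where $J$ runs over the sets of four free coordinates of the face. Each term is integrable, since it has a singularity of order three in four variables. Thus case (b) of Theorem~\ref{thm:nitsche} applies for every $C^1$ activation function, with no bound on any weight or bias. For $\tanh$ the rate~\eqref{eq:rate} holds, and by Theorem~\ref{thm:lower} the least total penalty $\nm{\beta}{L^1(\pa\Om)}$ for which $I$ is bounded below has exact order $n^2$.

\section{Conclusion}
For shallow networks on convex domains, the inverse trace inequality is governed by the position of the ridges relative to the boundary.
\begin{enumerate}
\item On a uniformly transversal part of the boundary it holds with $\gamma=O(n)$ for every activation function and for weights of any size. This order is exact for $\tanh$, and on polytopes so is the order $n^2$ of the penalty.
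\item For ReLU$^k$ networks without grazing hyperplanes it holds on the whole boundary with $\gamma=O(\sqrt{n\log n})$.
\end{enumerate}

We have not determined whether the logarithm can be removed, nor the best dependence on $\eta$. Our estimates concern the exact energy and do not include the errors of quadrature and optimization beyond the tolerance $\eps$. Deep networks whose first layer has full rank are not covered.

\end{document}
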